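# Two-Sided Linear Chance Constraints under Symmetric Log-Concave Densities: Short Proofs by Changes of Variables

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zhang, Shanbhag, Lagoa, and Bardakci studied the minimization of a smooth convex function over a closed convex set subject to $\mathbb P\{|\zeta^\top x|\le1\}\ge1-\epsilon$, where $\zeta$ has a symmetric log-concave density. We give short, self-contained proofs of their results. (i) One change of variables writes the probability as the expectation of a continuous integrand. A second, combined with the additivity of lengths of intervals, shows that its reciprocal is convex. Under Slater's condition, global minimizers are then characterized by a monotone inclusion. (ii) If, in addition, the decision set is compact and the integrand is bounded, we prove their convergence, rate, and complexity guarantees for a variance-reduced proximal scheme. A bounded integrand is always available, so these guarantees extend from uniform to all symmetric log-concave densities.**

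## I. INTRODUCTION

Chance-constrained programming goes back to Charnes, Cooper, and Symonds [1]. We consider the instance

$$\min_{x\in\mathcal X}\{f(x)\mid P(x)\ge1-\epsilon\},\qquad P(x)\triangleq\mathbb P\{|\zeta^\top x|\le1\},\tag{CCOPT}$$

where $\mathcal X\subseteq\mathbb R^n$ is closed and convex, $f$ is convex and continuously differentiable, $\epsilon\in(0,1)$, and $\zeta$ has a symmetric log-concave density.

The main result of Zhang, Shanbhag, Lagoa, and Bardakci [2, Thms. 2 and 3] is that (CCOPT) is equivalent to a convex program whose constraint involves the reciprocal of an expectation. Under Slater's condition, it is therefore equivalent to a monotone inclusion. For uniform densities, they also give a rate for solving this inclusion [2, Thm. 4 and Prop. 3]. Their arguments draw on three lines of work.

(i) *Integrals of homogeneous functions.* Following [3], they obtain the expectation by applying a formula of Lasserre [4] to each superlevel set of the density.

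(ii) *Convex geometry.* The real difficulty is the convexity of $1/P$, which [2] quotes. It is due to Meyer and Reisner [5], and was extended to heavier tails by Bobkov [6]. The simplest earlier proof known to us is that of Cordero-Erausquin, Fradelizi, Paouris, and Pivovarov [7, Rem. 3.6]. Starting from the dimensional Prékopa theorem, it passes through four further results [7, §3]: a generalization of Ball's theorem [8], a version for integrals over half-subspaces, Busemann's theorem for measures in $\mathbb R^{n+1}$, and a theorem on polars of shadow systems.

(iii) *Stochastic proximal-point methods.* Convergence of the scheme is deduced from a result of Cui and Shanbhag [9].

**Gap.** A complete proof along these lines requires a chain of geometric theorems about objects that do not appear in (CCOPT).

Our contributions are as follows.

(I) We prove the main result of [2] from Tonelli's theorem and basic convex analysis. A single substitution in the integral defining $P$ replaces the four intermediate results of [7]. The required case of the dimensional Prékopa theorem is proved here as well. The expectation formula comes from a second substitution, which also supplies a sampler and corrects a constant in [2].

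(II) For compact $\mathcal X$ and a bounded integrand, as required in [2], we derive the algorithmic guarantees directly, without assuming that the density is uniform.

The individual devices are classical and are credited where they occur. The simplification comes from applying them directly to $P$.

Section II contains the one preliminary lemma. Section III proves the main result, Section IV treats the proximal scheme, and Section V concludes.

## II. PRELIMINARIES

### A. Background

**Assumption 1.** *The density $p$ of $\zeta$ is even and log-concave on $\mathbb R^n$. We write $\beta\triangleq p(0)=\max p$.*

The set $\{p>0\}$ is convex, symmetric, and of positive volume, so it is a neighborhood of the origin. Hence $P>0$ everywhere, and the concave function $\log p$ is continuous at $0$.

For $\tau\in(0,\beta)$, the set $\mathcal S(\tau)\triangleq\{p\ge\tau\}$ is thus a symmetric convex neighborhood of $0$. It has finite volume, so it is bounded, and its *Minkowski functional*

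$$\|\xi\|_\tau\triangleq\inf\{t>0\mid \xi/t\in\mathcal S(\tau)\}$$

is a norm. Since $\mathcal S(\beta/2)$ is bounded, log-concavity along rays makes $p$ decay exponentially. In particular, $\zeta$ has moments of all orders.

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal N$ for normal cones, and $\Pi$ for Euclidean projections. We use the conventions $1/0=\infty$ and $1/\infty=0$.

### B. Marginals of convex functions

The next lemma is a case of the dimensional Prékopa theorem of Borell [10] and Brascamp and Lieb [11]. Its proof uses the classical comparison of normalized level sets [11], [12]. Here those sets are intervals.

**Lemma 1.** *If $W:\mathbb R\times\mathbb R^n\to[0,\infty]$ is convex, then so is*

$$t\mapsto\Big(\int_{\mathbb R^n}W(t,y)^{-(n+1)}\,dy\Big)^{-1}.$$

*Proof.* We claim that if $m>0$ and $W:\mathbb R^k\times\mathbb R\to[0,\infty]$ is convex, then so is

$$V(u)\triangleq\Big(\int_{\mathbb R}W(u,s)^{-(m+1)}\,ds\Big)^{-1/m}.$$

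The lemma follows by integrating one coordinate at a time, with $m=n,n-1,\dots,1$. To prove the claim we may assume $\inf W>0$, since we can replace $W$ by $W+\delta$ and use monotone convergence as $\delta\downarrow0$.

Let $u=\omega_0u_0+\omega_1u_1$, where $\omega_i>0$, $\omega_0+\omega_1=1$, and $V(u_i)<\infty$. Put $\mu_i=\inf_sW(u_i,s)\in(0,\infty)$ and $\mu=\sum_i\omega_i\mu_i$. Consider the intervals

$$I_i(r)=\{s\mid W(u_i,s)<r\mu_i\},\qquad I(r)=\{s\mid W(u,s)<r\mu\}.$$

For $r\le1$, both $I_i(r)$ are empty. For $r>1$, both are nonempty, and convexity gives $I(r)\supseteq\omega_0I_0(r)+\omega_1I_1(r)$. In either case, the lengths satisfy $|I(r)|\ge\sum_i\omega_i|I_i(r)|$.

Integrating this against $(m+1)r^{-m-2}\,dr$ over $(0,\infty)$ gives the first inequality in

$$\frac{\mu^{m+1}}{V(u)^m}\ \ge\ \sum_i\omega_i\frac{\mu_i^{m+1}}{V(u_i)^m}\ \ge\ \frac{\mu^{m+1}}{\big(\sum_i\omega_iV(u_i)\big)^m}.$$

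The second is Jensen's inequality for $r\mapsto r^{-m}$ at the points $V(u_i)/\mu_i$, with weights $\omega_i\mu_i/\mu$. Hence $V(u)\le\sum_i\omega_iV(u_i)$. □

## III. LOG-CONCAVE DENSITIES

We first express $P$ as an expectation. Let $\Omega\triangleq\mathbb R^n\times(0,\beta)$ and $\mathcal C\triangleq1/\Gamma(1+n/2)$.

**Theorem 1 (Representation).** *Suppose Assumption 1 holds, and let $q$ be any positive probability density on $\Omega$. Then $P(x)=\mathbb E_q[F(x,\xi,\tau)]$ for all $x$, where*

$$F(x,\xi,\tau)\triangleq\frac{\mathcal C\,e^{-\max\{(\xi^\top x)^2,\ \|\xi\|_\tau^2\}}}{q(\xi,\tau)}.\tag{1}$$

*Proof.* Let $U$ be uniform on $(0,1)$ and let $R>0$ have density $\mathcal Cr^{n/2}e^{-r}$, with $\zeta,U,R$ independent. Set

$$\xi=\sqrt R\,\zeta,\qquad\tau=U\,p(\zeta).\tag{2}$$

The pair $(\zeta,\tau)$ has density $\mathbf 1\{\zeta\in\mathcal S(\tau)\}$ on $\Omega$. Since $d\zeta=r^{-n/2}d\xi$, the triple $(\xi,\tau,R)$ has density $\mathcal Ce^{-r}\mathbf 1\{r\ge\|\xi\|_\tau^2\}$. The event $|\zeta^\top x|\le1$ is the event $R\ge(\xi^\top x)^2$. Integrating out $r$ gives

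$$P(x)=\int_\Omega\mathcal C\,e^{-\max\{(\xi^\top x)^2,\ \|\xi\|_\tau^2\}}\,d\xi\,d\tau.\qquad\square$$

**Remark 1.** Theorem 2 of [2] is the case

$$q=\frac{e^{-\|\xi\|_\tau^2/2}}{\beta(2\pi)^{n/2}D_\tau},\qquad F=\beta\,\mathcal CD_\tau(2\pi)^{n/2}\,e^{-\max\{(\xi^\top x)^2,\|\xi\|_\tau^2\}+\|\xi\|_\tau^2/2},$$

where $D_\tau$ is chosen so that $\tau$ is uniform on $(0,\beta)$. The leading factor $\beta$ in $F$ is missing in [2]. It is needed, since otherwise the expectation at $x=0$ would be $1/\beta$.

**Remark 2.** The proof shows that (2) samples from $q_0\triangleq\mathcal Ce^{-\|\xi\|_\tau^2}$. The choice $q=q_0$ gives $0<F\le1$ in every dimension. Scaling a uniform point by a Gamma-type radius is a known way to sample densities defined by a norm; see, e.g., [13].

We turn to convexity. The obstacle is that $\zeta^\top x$ is bilinear. When $x$ moves along a line, a projective substitution makes the constraint jointly convex in the parameter of the line and the integration variables.

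**Theorem 2 (Convexity).** *Suppose $p$ is even and $\varphi\triangleq p^{-1/(n+1)}:\mathbb R^n\to(0,\infty]$ is convex. Then $1/P$ is convex on $\mathbb R^n$. In particular, this holds under Assumption 1.*

*Proof.* Under Assumption 1, $\varphi$ is the exponential of a convex function, so it is convex.

It suffices to prove convexity on each line. After an orthogonal change of coordinates, the line is $x_0+te_1$. By symmetry, the half-space $\{\zeta_1>0\}$ contributes half of $P$. On this half-space, substitute

$$\zeta=\frac{(1,w)}{s},\qquad w\in\mathbb R^{n-1},\quad s>0,\qquad d\zeta=s^{-(n+1)}\,dw\,ds.$$

This gives

$$P(x_0+te_1)=2\int_{\mathbb R^n}W(t,w,s)^{-(n+1)}\,dw\,ds,$$

where

$$W(t,w,s)=\begin{cases}s\,\varphi\big((1,w)/s\big)&\text{if }s>0\text{ and }|(1,w)^\top x_0+t|\le s,\\ \infty&\text{otherwise.}\end{cases}$$

The perspective $(v,s)\mapsto s\varphi(v/s)$ of a convex function is convex, and the conditions on $(t,w,s)$ define a convex set. So $W$ is convex, and Lemma 1 applies. □

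**Remark 3.** Campi and Gronchi [14] combined a projective chart with the dimensional Prékopa theorem to study the Lebesgue volume of polar bodies. Absorbing a Jacobian into a perspective is the device used for integrals along rays in [7, Thm. 3.1]. The proof above does both in one step. Its hypothesis on $p$ is the same as in [7, Rem. 3.6].

Now put $h\triangleq1/P-1/(1-\epsilon)$ and consider

$$\min_{x\in\mathcal X}\{f(x)\mid h(x)\le0\}.\tag{CCP}$$

For $z=(x;\lambda)$ in $\mathcal Z\triangleq\mathcal X\times\mathbb R_+$, let

$$T(z)\triangleq\big(\nabla f(x)+\lambda\partial h(x)+\mathcal N_{\mathcal X}(x)\big)\times\big(-h(x)+\mathcal N_{\mathbb R_+}(\lambda)\big),$$

and let $T$ be empty outside $\mathcal Z$. The inclusion $0\in T(z)$ is the KKT system

$$0\in\nabla f(x)+\lambda\partial h(x)+\mathcal N_{\mathcal X}(x),\qquad0\le\lambda\perp h(x)\le0.\tag{3}$$

**Theorem 3 (Main theorem).** *Suppose Assumption 1 holds.*

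*(a) (CCP) is a convex program equivalent to (CCOPT), with $h(x)=1/\mathbb E_q[F(x,\xi,\tau)]-1/(1-\epsilon)$. The map $T$ is monotone.*

*(b) Suppose also that $P(\hat x)>1-\epsilon$ for some $\hat x\in\mathcal X$. Then $\bar x$ is a global minimizer if and only if $0\in T(\bar x;\bar\lambda)$ for some $\bar\lambda$.*

*Proof.* (a) Since $P>0$, the two feasible sets coincide. Theorem 1 gives the formula for $h$, and Theorem 2 shows that this finite function is convex.

Let $L(x,\lambda)=f(x)+\lambda h(x)$. For $v\in T(z)$ and $z'\in\mathcal Z$, the subgradient inequality gives $v^\top(z-z')\ge L(x,\lambda')-L(x',\lambda)$. Exchanging $z$ and $z'$ and adding proves monotonicity.

(b) This is the usual multiplier argument. Since $h$ is finite everywhere, the subdifferential sum rule [15, Thm. 23.8] shows that the first condition in (3) holds exactly when $x$ minimizes $L(\cdot,\lambda)$ on $\mathcal X$. So (3) implies optimality.

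Conversely, let $\bar x$ be optimal. The convex set

$$\{(s,t)\mid s>f(x)-f(\bar x),\ t>h(x)\text{ for some }x\in\mathcal X\}$$

omits the origin. Separation gives a nonzero pair $(\nu,\bar\lambda)\ge0$ with $\nu(f-f(\bar x))+\bar\lambda h\ge0$ on $\mathcal X$. Evaluating at $\hat x$ shows that $\nu>0$, so we may take $\nu=1$. Evaluating at $\bar x$ gives $\bar\lambda h(\bar x)=0$. Hence $\bar x$ minimizes $L(\cdot,\bar\lambda)$ on $\mathcal X$, and (3) holds. □

This completes the proof of the main result. To sample $T$, one also needs the interchange of subdifferential and expectation noted in [2].

Fix $x$. Call a measurable $\sigma:\Omega\to[0,1]$ *admissible* if it equals $1$ where $|\xi^\top x|>\|\xi\|_\tau$ and $0$ where $|\xi^\top x|<\|\xi\|_\tau$. The maps

$$G_\sigma(x,\xi,\tau)\triangleq-2\sigma(\xi,\tau)\,(\xi^\top x)\,F(x,\xi,\tau)\,\xi$$

are the measurable selections of the Clarke subdifferential of $F$ at $x$. (The Clarke-regular function here is $-F$, which is a maximum of smooth functions.)

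**Lemma 2.** *Under Assumption 1, $\partial h(x)=\{-\mathbb E_q[G_\sigma]/P(x)^2\mid\sigma\text{ admissible}\}$.*

*Proof.* As a minimum of two smooth functions of $x$, $F$ has directional derivative $\min_\sigma G_\sigma^\top d$ in direction $d$. On the ball $\|x\|\le\rho$, it has Lipschitz constant $2\rho\|\xi\|^2q_0/q$, which is $q$-integrable by (2). Dominated convergence and the chain rule give

$$h'(x;d)=\max_\sigma\big(-\mathbb E_q[G_\sigma]/P(x)^2\big)^\top d.$$

So the two sets have the same support function. Both are convex and compact, the second because the admissible $\sigma$ form a convex, weak\* compact subset of $L^\infty$. □

## IV. THE VARIANCE-REDUCED PROXIMAL SCHEME

### A. Proximal-point framework

**Assumption 2.** *The set $\mathcal X$ is compact, $P(\hat x)>1-\epsilon$ for some $\hat x\in\mathcal X$, and $q$ is chosen so that $F$ is bounded on $\mathcal X\times\Omega$.*

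These conditions are imposed in [2, Thm. 3 and Lemma 3]. There, compactness takes the form $\inf_{\mathcal X}P>0$. The two are equivalent because $P$ is positive, continuous, and vanishes at infinity. The uniform setting of [2] is the case in which $\|\cdot\|_\tau$ and $q$ do not depend on $\tau$. By Remark 2, the condition on $q$ can be met for every density satisfying Assumption 1.

By compactness and Theorem 3, $T$ has a zero, and we fix one, $z^*$. Let $G$ denote $G_\sigma$ with $\sigma=\mathbf 1\{|\xi^\top x|>\|\xi\|_\tau\}$. Since $F\le q_0/q$,

$$\mathbb E_q\|G\|^2\le4\|x\|^2\,(\sup F)\,\mathbb E_{q_0}\|\xi\|^4,$$

which is bounded on $\mathcal X$ by (2).

Fix $\alpha>0$. The resolvent $J\triangleq(I+\alpha T)^{-1}$ is defined everywhere, by the standard construction in [16]. Given $(x_0;\lambda_0)$, let $x$ minimize

$$f(x)+\tfrac1{2\alpha}\|x-x_0\|^2+\tfrac1{2\alpha}\big(\lambda_0+\alpha h(x)\big)_+^2$$

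over $\mathcal X$, and set $\lambda=(\lambda_0+\alpha h(x))_+$. The optimality condition gives $(x_0-x;\lambda_0-\lambda)\in\alpha T(x;\lambda)$.

Put $Q=I-J$, so that $T_\alpha\triangleq Q/\alpha$ is the Yosida approximation of $T$. Monotonicity shows that $J$ is single-valued and that

$$(Jz-Jz')^\top(Qz-Qz')\ge0.\tag{4}$$

Equivalently,

$$\|Jz-Jz'\|^2+\|Qz-Qz'\|^2\le\|z-z'\|^2.\tag{5}$$

The fixed points of $J$ are the zeros of $T$. The scheme of [2] approximates $J$ by sampling, with parameters $\theta>\alpha/2$, $a>1$, and

$$M_k=\lceil(k+1)^{2a}\rceil,\qquad\gamma_j=\theta/j,\qquad N_j=\lceil\gamma_j^{-2}\rceil,\qquad\eta_j=N_j^{-1/4}.$$

**Algorithm 1.** Choose $z_0\in\mathcal Z$. For $k=0,1,\dots$:

1. Set $y_1=z_k$.
2. For $j=1,\dots,M_k$, write $y_j=(x_j;\lambda_j)$. Let $\bar F_j$ and $\bar G_j$ be the averages of $F$ and $G$ at $x_j$ over $N_j$ fresh independent samples from $q$. Set

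$$\tilde v_j=\begin{bmatrix}\nabla f(x_j)-\lambda_j\bar G_j/(\bar F_j^2+\eta_j)\\ 1/(1-\epsilon)-1/(\bar F_j+\eta_j)\end{bmatrix},\qquad u_j=\tilde v_j+\frac{y_j-z_k}{\alpha},\qquad y_{j+1}=\Pi_{\mathcal Z}[y_j-\gamma_ju_j].$$

3. Set $z_{k+1}=y_{M_k+1}$.

### B. Analysis of moments

Write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. The letter $c$ denotes constants that may change from line to line but do not depend on $j$ or $k$.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold and $\theta>\alpha/2$. If the inner loop starts at a deterministic $z\in\mathcal Z$, then*

$$\mathbb E\|y_j-Jz\|^2\le\frac{c\,(1+\|z-z^*\|)^2}{j}\qquad(j\ge1),$$

*with $c$ independent of $z$.*

*Proof.* Let $g_j=\mathbb E_q[G(x_j,\cdot)]$ and $P_j=P(x_j)$. On $\mathcal X$, the quantities $\nabla f$, $g_j$, and $1/P_j$ are bounded. By Lemma 2,

$$v_j\triangleq\big(\nabla f(x_j)-\lambda_jg_j/P_j^2;\ -h(x_j)\big)\in T(y_j).$$

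Given $y_j$, each of $\bar F_j-P_j$, $\bar F_j^2-P_j^2$, and $\bar G_j-g_j$ has root mean square at most $cN_j^{-1/2}$. We also have $1/(\bar F_j^2+\eta_j)\le1/\eta_j$ and

$$\Big|\frac1{s+\eta}-\frac1t\Big|\le\frac{|s-t|}{\eta t}+\frac\eta{t^2}\qquad(s\ge0,\ t,\eta>0).$$

Apply the latter with $(s,t)=(\bar F_j,P_j)$ and $(\bar F_j^2,P_j^2)$. It follows that $w_j\triangleq\tilde v_j-v_j$ has conditional root mean square at most

$$c(1+\lambda_j)\big(N_j^{-1/2}/\eta_j+\eta_j\big)\le c(1+\lambda_j)\,j^{-1/2}.$$

Put $y^*=Jz$, $b=1+\|z-z^*\|$, and $d_j=\|y_j-y^*\|_{L^2}$. By (5), both $\|y^*-z^*\|$ and $d_1=\|z-y^*\|$ are at most $b$. Therefore

$$\|w_j\|_{L^2}\le c(b+d_j)j^{-1/2},\qquad\|u_j\|_{L^2}\le c(b+d_j).$$

Since $(z-y^*)/\alpha\in T(y^*)$, monotonicity gives $(u_j-w_j)^\top(y_j-y^*)\ge\|y_j-y^*\|^2/\alpha$. The projection is nonexpansive, so

$$d_{j+1}^2\le\Big(1-\frac{2\theta}{\alpha j}\Big)d_j^2+\frac{c\,d_j(b+d_j)}{j^{3/2}}+\frac{c\,(b+d_j)^2}{j^2}.\tag{6}$$

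Fix $\kappa\in(1,2\theta/\alpha)$. By Young's inequality, there are $c_1$ and an integer $j_0\ge\kappa$, both independent of $z$, such that

$$d_{j+1}^2\le(1-\kappa/j)\,d_j^2+c_1b^2/j^2\qquad(j\ge j_0).$$

We finish with the usual induction for such recursions [17]. By (6), we can choose $A\ge c_1/(\kappa-1)$, independent of $z$, such that $d_j^2\le Ab^2/j$ for $j\le j_0$. If this bound holds at some $j\ge j_0$, then

$$d_{j+1}^2\le Ab^2(1/j-1/j^2)\le Ab^2/(j+1).\qquad\square$$

The next result contains [2, Thm. 4 and Prop. 3]. The last-iterate estimate follows the argument of Davis and Yin [18, Thm. 1, Part 5], taken in expectation.

**Theorem 4 (Convergence, rate, and complexity).** *Suppose Assumptions 1 and 2 hold, $\theta>\alpha/2$, and $a>1$. Then Algorithm 1 has the following properties.*

*(a) Almost surely, $z_k$ converges to a zero of $T$.*

*(b) $\mathbb E\|T_\alpha(z_k)\|^2=\mathcal O(1/(k+1))$.*

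*(c) For $\delta\in(0,1]$, an iterate with $\mathbb E\|T_\alpha(z_k)\|^2\le\delta$ is reached with $\mathcal O(\delta^{-(6a+1)})$ samples.*

*Proof.* Put $e_k=z_{k+1}-Jz_k$, $r_k=Qz_k$, and $B_k=\|z_k-z^*\|_{L^2}$. Applying Proposition 1 conditionally on $z_k$ gives $\|e_k\|_{L^2}\le c(1+B_k)(k+1)^{-a}$. By (5),

$$1+B_{k+1}\le(1+B_k)\big(1+c(k+1)^{-a}\big).$$

Thus $B_k$ is bounded and $\|e_k\|_{L^2}\le c(k+1)^{-a}$. Using (5) again,

$$B_{k+1}^2\le B_k^2-\mathbb E\|r_k\|^2+c(k+1)^{-a},$$

so $\sum_k\mathbb E\|r_k\|^2<\infty$.

(a) Almost surely, $\sum_k\|e_k\|<\infty$ and $r_k\to0$. For every zero $\bar z$ of $T$,

$$\|z_{k+1}-\bar z\|\le\|z_k-\bar z\|+\|e_k\|.$$

Hence $z_k$ is bounded and has a cluster point, which is a zero of $T$ by continuity of $Q$. Taking $\bar z$ to be that point shows that the whole sequence converges.

(b) Let $\Delta=r_{k+1}-r_k$. Since $Jz_{k+1}-Jz_k=e_k-r_{k+1}$, inequality (4) gives $r_{k+1}^\top\Delta\le e_k^\top\Delta$. Hence

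$$\|r_{k+1}\|^2-\|r_k\|^2=2r_{k+1}^\top\Delta-\|\Delta\|^2\le2e_k^\top\Delta-\|\Delta\|^2\le\|e_k\|^2.$$

Comparing $r_k$ with each earlier $r_i$ and summing, we obtain

$$(k+1)\,\mathbb E\|r_k\|^2\le\sum_{i\le k}\mathbb E\|r_i\|^2+\sum_{i<k}(i+1)\,\mathbb E\|e_i\|^2.$$

The right side is bounded because $a>1$.

(c) By (b), $K=\mathcal O(1/\delta)$ outer steps suffice. The number of samples they use is

$$\sum_{k<K}\sum_{j\le M_k}N_j\le c\sum_{k<K}M_k^3\le cK^{6a+1}.\qquad\square$$

## V. CONCLUDING REMARKS

For one two-sided linear chance constraint with a symmetric log-concave density, the reformulation in [2] follows from writing $\zeta$ as a ratio in two ways. The substitution $\zeta=\xi/\sqrt r$ gives the expectation formula. The substitution $\zeta=(1,w)/s$ reduces the convexity of $1/P$ to a comparison of interval lengths. The first substitution also yields a bounded integrand. On compact decision sets with a Slater point, the guarantees for the proximal scheme therefore hold for this whole class of densities, provided one can sample $\zeta$ and evaluate $p$ and $\|\cdot\|_\tau$.
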